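# Product numerical shadow and local equivalence of generic Hermitian operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product numerical shadow of a Hermitian operator $A$ on $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_r}$ is the distribution of $\langle x|A|x\rangle$ for a uniformly random product vector $x$. It is unchanged by local unitaries, partial transpositions and permutations of factors of equal dimension. We prove that for every composite system other than two qubits, each $A$ outside a proper algebraic subset is determined by its product shadow up to these symmetries. For almost every state of such a system, this single distribution on the real line therefore decides full separability. For two qubits a generic shadow belongs to exactly twelve classes of operators, which we construct, and there is a nonempty open set of entangled states each of which has the shadow of a separable state.

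## 1. Introduction

Let $A$ be a matrix of order $N$ and let $x$ be a uniformly distributed unit vector in $\mathbb C^N$. The values of $\langle x|A|x\rangle$ fill the numerical range of $A$, and their distribution is the *numerical shadow* [1], also called the numerical measure [2]. Drawing $x$ from the real, the product or the maximally entangled states gives the *restricted* shadows of [3].

How much of a matrix does its shadow retain? The shadow of a Hermitian matrix is a B-spline with knots at the eigenvalues, so it determines the matrix up to unitary similarity. Dunkl, Gawron, Pawela, Puchała and Życzkowski [4] found the corresponding formula for the real shadow of a real symmetric matrix. They also reduced the maximally entangled shadow for $N=4$ to a real shadow. For a general complex matrix, the unrestricted shadow determines only the polynomial $\det(I-sA-tA^*)$ [1]. Already for $N=3$ the matrices that it determines up to unitary similarity form a null set [5].

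In the Hermitian and real symmetric cases only a spectrum has to be recovered. An operator on a composite system has on the order of $N^2$ independent local unitary invariants, and they govern its entanglement. We ask whether one restricted shadow can hold all of them.

Fix a *format* $n_1\times\dots\times n_r$, where $r\ge2$ and $2\le n_1\le\dots\le n_r$. Let $V$ be the real space of Hermitian operators on $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_r}$. Let $X=\prod_j\mathbb{CP}^{n_j-1}$ be the set of product states $x=x_1\otimes\dots\otimes x_r$, equipped with the product $\mu$ of the Fubini–Study probability measures.

**Definition 1.** The *product shadow* $\mathcal P^\otimes_A$ of $A\in V$ is the distribution of $f_A(x)=\langle x|A|x\rangle$ under $\mu$. Two operators are *equivalent* if they are related by local unitary conjugations, partial transpositions and permutations of factors of equal dimension. A property holds for *generic* $A$ if it holds outside the zero set of a nonzero polynomial on $V$.

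Equivalent operators have the same product shadow. This shadow was introduced in [3], where its mean and variance were computed. For a density matrix it is the distribution of the values of the Husimi function, whose moments for pure bipartite states were studied in [6].

It is also the distribution of the probability of one fixed outcome in a locally randomized measurement. Low moments of such measurements yield entanglement criteria [7, 8]. For two qubits, moments of several different observables give all the continuous Makhlin invariants [9], and the number of settings needed at low moment order is found in [10]. We know of no earlier result that recovers a generic mixed state of a composite system from a single such distribution.

Our main result, Theorem 10, states that in every format except $2\times2$ a generic $A\in V$ is determined up to equivalence by $\mathcal P_A^\otimes$. Theorem 14 shows that in the format $2\times2$ a generic shadow is shared by exactly twelve equivalence classes.

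The plan of differentiating the data and reconstructing from the derivative comes from Donagi's generic Torelli theorem [11]. The recovery of a generic periodic potential from its density of states [12] is a result of a similar kind. Lemma 7 adapts the Koszul complex proof of Macaulay duality in [13]. Koszul complexes and Bott's formula were applied to singular vectors of tensors in [14].

In Sec. 2 we derive a differential identity for the moments from the Dirichlet generating function. In Sec. 3 we use the complex knots of the shadow to show when this identity characterizes local observables. The main theorem is proved in Sec. 4, and Sec. 5 treats two qubits. A lemma on general position is proved in the Appendix.

## 2. Moments of the product shadow

The moments $m_k(A)=\int f_A^k\,d\mu$ are polynomials on $V$, and the sequence $m=(m_k)_{k\ge0}$ determines the shadow. We write $\partial_w$ for the derivative with respect to $A$ in the direction $w$.

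Let $L_j\subset V$ consist of the traceless operators acting on the $j$-th factor only. For $S\subset\{1,\dots,r\}$ put $L_S=\bigoplus_{j\in S}L_j$, and let
$$\hat L=\mathbb RI\oplus L_1\oplus\dots\oplus L_r .$$
The group $G=\prod_jSU(n_j)$ acts on $V$ by conjugation. For $\xi$ in its Lie algebra $\mathfrak g$ we write $\xi A=[\xi,A]$. Finally, $u\circ A=\frac12(uA+Au)$.

If $(T_i)$ has the Dirichlet distribution with parameters $(k_i)$, then for small $s$
$$\mathbb E\Big(1-s\sum_i a_iT_i\Big)^{-\sum_i k_i}=\prod_i(1-sa_i)^{-k_i},\tag{1}$$
see [4, Sec. 2]. In particular, for a Hermitian matrix $B$ of order $n$ and a uniform unit vector $x\in\mathbb C^n$,
$$\mathbb E\big(1-s\langle x|B|x\rangle\big)^{-n}=\det(I-sB)^{-1}.\tag{2}$$

**Definition 2.** We call $(v,w)\in V^2$ a *$\nu$-pair at $A$* if
$$(k+1)\,\partial_wm_k(A)=(k+\nu)\,\partial_vm_{k+1}(A)\qquad(k\ge0).\tag{3}$$
Equivalently,
$$k\int f_A^{k-1}f_w\,d\mu=(k+\nu)\int f_A^kf_v\,d\mu\qquad(k\ge0).\tag{4}$$

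The case $k=0$ says that $\operatorname{Tr}v=0$. We consider only $\nu\in\{n_1,\dots,n_r\}$.

**Lemma 3.** For every $A\in V$ and $u\in L_j$, the pair $(u,u\circ A)$ is an $n_j$-pair at $A$.

*Proof.* Fix the states of all factors but the $j$-th. Then $A$ compresses to a matrix $B$ of order $n_j$, and $u\circ A$ compresses to $u\circ B$. Since $\operatorname{Tr}u=0$,
$$s\operatorname{Tr}\,uB(I-sB)^{-1}=\operatorname{Tr}\,u(I-sB)^{-1}.$$
Hence $s\,\partial_{u\circ B}-\partial_u$ annihilates the right side of (2). Compare the coefficients of $s^{k+1}$ on the left side and integrate over the other factors. ∎

The next lemma is proved in the Appendix.

**Lemma 4.** A generic $A$ has the following properties.

(a) If $\xi\in\mathfrak g$ and $\xi A\in\hat L$, then $\xi=0$.

(b) If $u\in L_j$ and $u\circ A\in\mathbb RI+L_j+\mathfrak gA$, then $u=0$.

(c) Suppose that the format is not of the form $2\times n$. If $h,u\in\hat L$, $\xi\in\mathfrak g$ and $h\circ A+\xi A\in\hat L+\mathbb Ru^2$, then $h=0$ and $\xi=0$.

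Put $\mathcal K_A=\{w\in V:\partial_wm(A)=0\}$. Then $\mathfrak gA\subset\mathcal K_A$, and $w\in\mathcal K_A$ exactly when $(0,w)$ is a $\nu$-pair. The following converse to Lemma 3 is the basis of the reconstruction.

**Proposition 5.** Let $A$ be generic.

(a) In every format, $\mathcal K_A=\mathfrak gA$.

(b) Suppose that the format is not of the form $2\times n$, or that it is $2\times n$ with $n\ge3$ and $\nu=2$. Then every $\nu$-pair $(v,w)$ at $A$ satisfies $v\in L_S+\mathfrak gA$, where $S=\{j:n_j=\nu\}$.

Its proof occupies the next section.

## 3. Complex knots

The knots of a B-spline shadow are the critical values of $\langle x|A|x\rangle$. Here we need the complex critical points as well.

Let $Y=\prod_j(\mathbb{CP}^{n_j-1}\times\mathbb{CP}^{n_j-1})$ be the variety of pairs consisting of a product bra $\langle x'|$ and a product ket $|x\rangle$. Its dimension is $D=2\sum_j(n_j-1)$. Write $\mathcal O(k)$ for $\mathcal O(k,\dots,k)$. Complex operators $A$ correspond bijectively to sections $F_A=\langle x'|A|x\rangle$ of the very ample bundle $\mathcal O(1)$.

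The set $X$ is Zariski dense in $X_{\mathbb C}=\{F_I\ne0\}$, and $f_A$ extends to $X_{\mathbb C}$ as $F_A/F_I$. Let $\Sigma_A\subset X_{\mathbb C}$ be the set of critical points of this function. By the theorems of Bertini and Sard, the following hold for generic $A$:

- All critical points are nondegenerate, so $\Sigma_A$ is finite.
- The hypersurface $F_A=0$ is smooth, so $f_A\neq0$ on $\Sigma_A$.
- This hypersurface is transversal to all strata of the normal crossing divisor $F_I=0$.

**Lemma 6.** For generic $A$, every $\nu$-pair $(v,w)$ at $A$ satisfies
$$f_w=f_Af_v\quad\text{on }\Sigma_A.\tag{5}$$

*Proof.* Equations (3) form a linear system whose coefficients are polynomials in $A$. Solve it over the field of rational functions and clear denominators. This gives polynomial maps $A\mapsto(v(A),w(A))$ which are $\nu$-pairs for every $A$ and span all $\nu$-pairs for generic $A$. It suffices to treat one such map.

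Fix $x\in X$, and let $A\in V$ be close to $I+|x\rangle\langle x|$ with $df_A(x)=0$. Then $f_A$ is positive on $X$ and has its only maximum at $x$. The probability measures proportional to $f_A^{k-1}\mu$ therefore converge to the point mass at $x$. Dividing (4) by $k\,m_{k-1}(A)$ and letting $k\to\infty$ gives (5) at $x$.

The pairs $(A,x)$ with $A$ complex and $x\in\Sigma_A$ form a vector bundle over $X_{\mathbb C}$, and (5) is an algebraic equation on this bundle. For each $x\in X$ it holds on an open subset of a real form of the fibre, hence on the whole fibre. Since $X$ is Zariski dense, it holds everywhere. ∎

### 3.1. Case of formats other than $2\times n$

**Lemma 7.** Let the format be different from $2\times n$ and let $A$ be generic. If $v,w\in V$ satisfy (5), then $w=u\circ A+\xi A$ for some $u\in\hat L$ and $\xi\in\mathfrak g$, and $f_v=f_u$ on $\Sigma_A$.

*Proof.* Let $\mathcal D$ be the bundle of first-order differential operators on $\mathcal O(1)$. It fits into an exact sequence
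$$0\to\mathcal O\to\mathcal D\to T_Y\to0.$$
Its global sections act by $A\mapsto PA+AQ$, where $P,Q\in\hat L\otimes\mathbb C$.

Let $\mathcal D'\subset\mathcal D$ consist of the operators annihilating $F_I$. Choose local coordinates and a trivialization in which $F_I=z_1\cdots z_l$, with $l\ge0$. Then $\mathcal D'$ has the basis
$$z_i\partial_i-1\quad(i\le l),\qquad \partial_i\quad(i>l).$$
So $\mathcal D'$ is locally free of rank $D$, and the determinant of $\mathcal O\oplus\mathcal D'\to\mathcal D$ is a nonzero constant multiple of $F_I$.

Applying operators to $F_A$ maps each of the bundles
$$\mathcal E=\mathcal D(-1),\qquad \mathcal E'=\mathcal D'(-1),\qquad \mathcal E''=\mathcal O(-1)\oplus\mathcal E'$$
to $\mathcal O$. By the local basis and the three generic properties above, the image of $\mathcal E'$ is the ideal of the reduced finite set $\Sigma=\Sigma_A$, while $\mathcal E$ and $\mathcal E''$ map onto $\mathcal O$. We obtain exact Koszul complexes
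$$0\to\Lambda^{D+1}\mathcal E\to\dots\to\mathcal E\to\mathcal O\to0,$$
$$0\to\Lambda^{D+1}\mathcal E''\to\dots\to\mathcal E''\to\mathcal O\to0,$$
$$0\to\Lambda^D\mathcal E'\to\dots\to\mathcal O\to\mathcal O_\Sigma\to0.$$
After any twist, denote their iterated connecting maps by $\delta$, $\delta''$ and $\delta'$, respectively. Each goes from $H^0$ of the last term to $H^D$ of the first.

The inclusion $\mathcal E''\to\mathcal E$ induces a map of complexes which is the identity on $\mathcal O$ and multiplication by $F_I$ on the first term. Hence $\delta(h)=\delta''(F_Ih)$.

The projections $\Lambda^q\mathcal E''\to(\Lambda^{q-1}\mathcal E')(-1)$ also form a map of complexes, up to signs. It is an isomorphism on the first term and sends $h$ to $(h/F_A)|_\Sigma$ on the last. By (5),
$$\delta(F_w)=\pm\delta'\big((F_IF_w/F_A)|_\Sigma\big)=\pm\delta'(F_v|_\Sigma)=0,$$
because $\delta'$ annihilates restrictions of global sections.

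It follows that $F_w$ lies in the image of $H^0(\mathcal D)$, provided that all connecting maps after the first are injective. For this it suffices that $H^s((\Lambda^{s+1}\mathcal D)(-s))=0$ for $1\le s\le D-1$. This in turn follows from
$$H^s\big(Y,(\Lambda^qT_Y)(-s)\big)=0\qquad(1\le s\le D-1,\quad q\in\{s,s+1\}).\tag{6}$$

By Bott's formula [15], on $\mathbb{CP}^{n-1}$ the group $H^i((\Lambda^aT)(-s))$ can be nonzero only in the following cases:

- $n>s$, $a\ge s$ and $i=0$;
- $n=s$ and $i=n-1-a$;
- $n<s$ and $i=n-1$.

Apply the Künneth formula to the $2r$ factors of $Y$, among which each dimension occurs at least twice. The exterior degrees $a$ add up to $q\le s+1$.

If $s<n_r$, two factors require $a\ge s$, so $s=1$. Then all $2r\ge4$ factors require $a\ge1$, which is impossible. If $s>n_r$, the total cohomological degree is $D>s$. If $s=n_r$, the total degree is at least $D-s-1$, so it can equal $s$ only if $D\le2n_r+1$. This happens only in the formats $2\times n$, and (6) is proved.

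Thus $w=PA+AQ$, and taking Hermitian parts gives $w=u\circ A+\xi A$. At a critical point with value $\lambda$, the section $F_{A-\lambda I}$ vanishes to second order, so every first-order operator annihilates it at that point. Hence $f_{u\circ A}=f_Af_u$ and $f_{\xi A}=0$ on $\Sigma$. Since $f_A\ne0$ there, $f_v=f_u$ on $\Sigma$. ∎

*Proof of Proposition 5 for these formats.* Suppose that $f_w=0$ on $\Sigma_A$. Lemma 7 gives $w=u\circ A+\xi A$ with $f_u=0$ on $\Sigma_A$. A second application gives $u=h\circ A+\xi'A$, so $u=0$ by Lemma 4(c). Therefore
$$f_w=0\text{ on }\Sigma_A\quad\Longrightarrow\quad w\in\mathfrak gA.\tag{7}$$
Together with Lemma 6 this proves (a).

Let $(v,w)$ be a $\nu$-pair. By Lemmas 6 and 7 and by (7), it equals $(u,u\circ A)$ modulo $\mathfrak gA\times\mathfrak gA$ for some $u\in\hat L$. As $\operatorname{Tr}v=0$, we have $u=\sum_j u_j$ with $u_j\in L_j$. Comparing (3) with Lemma 3 shows that $\sum_j(n_j-\nu)u_j\in\mathcal K_A=\mathfrak gA$. By Lemma 4(a) this sum is zero, which proves (b). ∎

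### 3.2. Case of the format $2\times n$

Write $A=I\otimes A_0+\sum_{i=1}^3\sigma_i\otimes A_i$, where $\sigma_i$ are the Pauli matrices, and put $A(z,x)=zA_0+\sum_i x_iA_i$. In this subsection $x\in\mathbb C^3$, and the first factor of $X_{\mathbb C}$ is the complex Bloch sphere $x\cdot x=1$. Set
$$\mathcal R=\mathbb C[z,x_1,x_2,x_3,t]/(x\cdot x-z^2),\qquad M=tI-A(z,x),\qquad p=p_A=\det M\in\mathcal R.$$
The derivative of $p_A$ in a direction $w$ is
$$\partial_wp=-\operatorname{Tr}\big(w(z,x)\operatorname{adj}M\big).$$
Let $\mathcal I\subset\mathcal R$ be the ideal generated by the entries of $\operatorname{adj}M$. Let $\mathcal J$ be generated by $p$ and the components of $x\times\nabla p$, the gradient being taken in $x$.

**Lemma 8.** Let $n\ge2$ and let $A$ be generic.

(a) If $w$ is a complex operator with $\partial_wp=0$, then $w=[I\otimes P,A]$ for some matrix $P$.

(b) If $n\ge3$, a form of degree $n-1$ whose products with all linear forms lie in $\mathcal I$ lies itself in $\mathcal I$.

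(c) The ideal $\mathcal J$ is the full ideal of a finite subset of $\mathbb{CP}^4$ on which $z\ne0$. With $z=1$, these points give distinct points of $\Sigma_A$, at which $f_A=t$ and $\partial_wp=-f_w\,\partial p/\partial t$.

*Proof.* Matrices of corank at least two have codimension four, and the quadric $x\cdot x=z^2$ in $\mathbb{CP}^4$ has dimension three. At its vertex $M$ is invertible. So for generic $A$ the ideal $\mathcal I$ has no projective zeros, and it has grade four.

Under this condition the Gulliksen–Negård complex [16, Sec. 2.D] is a free resolution of $\mathcal R/\mathcal I$:
$$0\to\mathcal R(-2n)\to\mathcal R(-n-1)^{n^2}\to\mathcal R(-n)^{2n^2-2}\to\mathcal R(1-n)^{n^2}\to\mathcal R .$$
Exactness at $\mathcal R(1-n)^{n^2}$ implies that $\operatorname{Tr}(W\operatorname{adj}M)=0$ only if $W=PM+MQ$. For $W=w(z,x)$ the matrices $P,Q$ are constant, and the coefficient of $t$ gives $Q=-P$. This proves (a).

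The canonical module of $\mathcal R$ is $\mathcal R(-3)$. The resolution therefore shows that the socle of the Artinian ring $\mathcal R/\mathcal I$ lies in degree $2n-3$. For $n\ge3$ this differs from $n-1$, which proves (b).

At a zero of $\mathcal J$ we have $x\ne0$ and $\operatorname{adj}M=yy'$, for a nonzero column $y$ and a nonzero row $y'$. They satisfy
$$My=0,\qquad y'M=0,\qquad y'A(0,e)y=0\ \text{ whenever }e\cdot x=0.$$
The first two equations are $2n-1$ conditions on $A$. For generic $A$, two kinds of zeros are excluded by counting dimensions.

- If $z\neq0$ and $y'y=0$, there are $3+(2n-3)=2n$ projective parameters and $2n+1$ independent conditions on $A$.
- If $z=0$, the choice $e=x$ gives $t\,y'y=0$. There are then $2+(2n-2)-1=2n-1$ parameters and $2n$ independent conditions on $A$.

So at each zero we may take $z=1$, and $t$ is a simple eigenvalue of $A(1,x)$. Near such a point $\mathcal J$ defines the critical scheme of this eigenvalue, viewed as a function on the complex sphere.

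For fixed $x$, the pair $(y,y')$ is a nondegenerate critical point of $f_A=y'A(1,x)y/y'y$. Thus the zeros of $\mathcal J$ give critical points of $f_A$, with the stated formulas. They are reduced because these critical points are nondegenerate.

Finally, $\mathcal R/(p)$ is Cohen–Macaulay of dimension three. The components of $x\times\nabla p$ are the maximal minors of a $2\times3$ matrix, and they generate in this ring an ideal of height two. By the Hilbert–Burch theorem $\mathcal R/\mathcal J$ is Cohen–Macaulay. Being generically reduced, it is reduced. ∎

*Proof of Proposition 5 for the format $2\times n$.* We extend all linear relations to complex $v,w$ and take Hermitian parts at the end. If $w$ is an infinitesimal rotation of the qubit applied to $A$, then $\partial_wp=(\eta\times x)\cdot\nabla p$, and every $\eta\in\mathbb C^3$ occurs in this way.

Let $w\in\mathcal K_A$. By Lemmas 6 and 8(c), $\partial_wp\in\mathcal J$. So $\partial_wp=cp+(\eta\times x)\cdot\nabla p$ with constant $c$ and $\eta$. The coefficient of $t^n$ gives $c=0$. After subtracting a rotation, Lemma 8(a) proves part (a).

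Now let $n\ge3$ and let $(v,w)$ be a $2$-pair. By the same lemmas,
$$Z(v,w):=z\,\partial_wp-t\,\partial_vp=c\,p+(\eta\times x)\cdot\nabla p,\tag{8}$$
where $c$ and the components of $\eta$ are linear forms in $z,x,t$.

Set $z=t=0$, and denote the restrictions of $p$ and $\eta$ by $p_0(x)$ and $\eta_0(x)$. The left side of (8) vanishes. By Lemma 8(c), $p_0$ has $2n$ simple zeros on the conic $x\cdot x=0$. At each of them (8) forces $\eta_0\times x$ to be parallel to $x$, which on the conic means $\eta_0\cdot x=0$.

Since $2n>4$, the quadratic form $\eta_0(x)\cdot x$ is a multiple of $x\cdot x$. Therefore $\eta_0(x)=b\times x+\kappa x$ for some $b\in\mathbb C^3$, and the term $\kappa x$ does not contribute to (8).

For $u=b\cdot\sigma\otimes I$ we have
$$\partial_up=-(b\cdot x)\frac{\partial p}{\partial t},\qquad \partial_{u\circ A}p=z\,b\cdot\nabla p+(b\cdot x)\frac{\partial p}{\partial z}.$$
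Euler's identity then gives
$$Z(u,u\circ A)=n(b\cdot x)p-\big((b\times x)\times x\big)\cdot\nabla p .$$
Add the $2$-pair $(u,u\circ A)$ to $(v,w)$. Then remove the terms of $\eta$ containing $z$ and $t$ by subtracting rotations from $w$ and $v$. We are left with a $2$-pair satisfying $Z(v,w)=cp$. The form $Z(v,w)$ vanishes for $z=t=0$ and has degree at most $n$ in $t$, so $c=c_0z$ with $c_0$ constant.

By (2), for large $t$,
$$\int(t-f_A)^{-n}d\mu=\int_{S^2}\frac{dx}{p(1,x,t)},$$
where $dx$ is the uniform probability measure. Differentiate in the direction $w-tv$ and expand in powers of $1/t$. This yields
$$k\int f_A^{k-1}f_w\,d\mu-(k+n)\int f_A^kf_v\,d\mu=-c_0\,m_k(A).$$
By (4) with $\nu=2$, the left side equals $(2-n)\int f_A^kf_v\,d\mu$. It vanishes for $k=0$, so $c_0=0$. Hence $\partial_vm(A)=0$, and part (a) completes the proof. ∎

## 4. The inverse problem

We first show that an operator sharing its shadow with a generic one is itself generic.

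**Lemma 9.** In any format, suppose that a $G$-invariant property holds for generic operators. Then for generic $A$ it holds for every $A'\in V$ with $\mathcal P^\otimes_{A'}=\mathcal P^\otimes_A$.

*Proof.* Averaging the square of a polynomial over $G$, we obtain a nonzero invariant polynomial $h$ that vanishes wherever the property fails. By Proposition 5(a), $dh$ is generically a linear combination of the $dm_k$. The Jacobian criterion shows that $h$ is algebraic over $\mathbb R[m_1,m_2,\dots]$.

Hence there is a relation $c_0+c_1h+\dots+c_lh^l=0$ with coefficients in this ring and $c_0\neq0$. If $c_0(A)\ne0$, then $c_0(A')\ne0$, and so $h(A')\ne0$. ∎

We can now state the main result.

**Theorem 10.** Let the format be different from $2\times2$. For generic $A\in V$, every $A'\in V$ with $\mathcal P^\otimes_{A'}=\mathcal P^\otimes_A$ is equivalent to $A$.

No assumption is made on $A'$. By Hilbert's basis theorem, finitely many of the equations $m_k(A)=m_k(A')$ imply all the others. So it suffices to compare the first $K$ moments, where $K$ depends only on the format.

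**Corollary 11.** In any format other than $2\times2$, the following holds for Lebesgue almost every state $\rho$ and for every state $\rho'$ with the same product shadow.

(a) The state $\rho'$ is fully separable if and only if $\rho$ is.

(b) If $\rho$ has a non-positive partial transpose across every bipartition, then $\rho'$ arises from $\rho$ or $\rho^T$ by a local unitary and a permutation of factors of equal dimension.

*Proof.* The conclusion of Theorem 10 is invariant under scaling, so it holds for almost every state. Equivalences preserve the convex hull of the product projectors, which gives (a). In (b), transposing a nonempty proper subset of the factors destroys positivity. ∎

### 4.1. Maps preserving the shadow

Call an operator *regular* if it satisfies the conclusions of Lemma 4 and Proposition 5 and, in the format $2\times n$, those of Lemma 8(a) and (b). Regularity is generic and $G$-invariant.

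Let $O\subset V$ be an open ball such that every operator having the shadow of some $A\in O$ is regular. Let $\Phi:O\to V$ be an analytic map with $m\circ\Phi=m$. We say that $\Phi$ *respects* a set $S$ of factors if
$$d\Phi_A(L_S)\subset L_S+\mathfrak g\,\Phi(A)\qquad\text{for all }A\in O.$$

By the chain rule and (3), $d\Phi_A$ sends $\nu$-pairs at $A$ to $\nu$-pairs at $\Phi(A)$. Lemma 3 therefore shows that $\Phi$ respects $\{j:n_j=\nu\}$ in every case covered by Proposition 5(b).

**Lemma 12.** (a) Suppose that the format is not of the form $2\times n$. After composition with a permutation of factors of equal dimension, $\Phi$ respects every singleton $\{j\}$.

(b) In any format, suppose that $\Phi$ respects $\{j\}$ for each $j\in S$. Then for each $A\in O$ there is an operator $A''$, equivalent to $\Phi(A)$, such that $(f_A,(x_j)_{j\in S})$ and $(f_{A''},(x_j)_{j\in S})$ have the same joint distribution.

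*Proof.* We begin with a relation used in both parts. Let $\Phi$ respect a set $S$, and write $A'=\Phi(A)$.

The maps $C\mapsto U(C+v)U^*$, with $U\in G$ and $v\in L_S$, form a Lie group. By Lemma 4(a) it acts locally freely near $A'$. The map $v\mapsto\Phi(A+v)$ is tangent to its orbits, so for small $v\in L_S$ it stays in the local orbit of $A'$. The implicit function theorem gives a smooth function $\psi(A,v)\in L_S$, with $\psi(A,0)=0$, such that $\Phi(A+v)$ is $G$-conjugate to $A'+\psi(A,v)$. In particular,
$$m(A+v)=m\big(\Phi(A)+\psi(A,v)\big).\tag{9}$$

Assume now that all factors in $S$ have the same dimension. Take $j\in S$ and $u,v\in L_j$, with $v$ small. Put $B=A+v$ and $B'=A'+\psi(A,v)$, and let $u'(v)$ be the derivative of $\psi(A,\cdot)$ at $v$ in the direction $u$.

Differentiating (9) in $v$ gives $dm_B(u)=dm_{B'}(u'(v))$ and $dm_B(L_S)\subset dm_{B'}(L_S)$. Also $dm_B(I)=dm_{B'}(I)$, because $\partial_Im_k=km_{k-1}$. By Lemma 3,
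$$dm_B(u\circ B)=dm_{B'}\big(u'(v)\circ B'\big).$$
Differentiating (9) in $A$ gives
$$dm_B(u\circ A)\in dm_{B'}\big(d\Phi_A(u\circ A)+L_S\big).$$
Now $u\circ B-u\circ A=u\circ v$ lies in $\mathbb RI+L_S$, and $\ker dm_{B'}=\mathfrak gB'\subset L_S+\mathfrak gA'$. We conclude that
$$u'(v)\circ\big(A'+\psi(A,v)\big)\in d\Phi_A(u\circ A)+\mathbb RI+L_S+\mathfrak gA'.\tag{10}$$
The affine space on the right does not depend on $v$. This derivation applies to any smooth $L_S$-valued $\psi$ satisfying (9).

(a) Take $S=\{j:n_j=\nu\}$. Put $v=su$ in (10) and differentiate at $s=0$. This gives
$$u'(0)^2+h\circ A'\in\hat L+\mathfrak gA'$$
for some $h\in L_S$. By Lemma 4(c), $u'(0)^2\in\hat L$. Its two-factor components vanish, so $u'(0)$ lies in a single $L_k$.

The linear map $u\mapsto u'(0)$ on $L_S$ agrees with $d\Phi_A$ modulo $\mathfrak gA'$. It is injective, because $L_S\cap\mathcal K_A=0$. It sends each $L_j$ into the union of the $L_k$, so it permutes these spaces. By continuity the permutation does not depend on $A$. Undoing it for each $\nu$ proves (a).

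(b) Here $S$ may contain factors of different dimensions. Let $v\in L_S$ be small, let $u\in L_j$, and define $B$, $B'$ and $u'(v)$ as before. Since $\Phi$ respects $\{j\}$,
$$dm_{B'}(u'(v))=dm_B(u)\in dm_{\Phi(B)}(L_j)=dm_{B'}(L_j).$$
So $u'(v)\in L_j$, by Proposition 5(a) and Lemma 4(a). It follows that
$$\psi\Big(A,\sum_j v_j\Big)=\sum_j\psi(A,v_j),\qquad \psi(A,v_j)\in L_j\quad(v_j\in L_j).$$

Apply (10) to the restriction of $\psi$ to $L_j$, with $\{j\}$ in place of $S$. For $u,v\in L_j$ it gives
$$\big(u'(v)-u'(0)\big)\circ A'\in\mathbb RI+L_j+\mathfrak gA'.$$
By Lemma 4(b), $u'(v)=u'(0)$. Hence $\psi=\psi(A,\cdot)$ is linear.

Equation (9) is now a polynomial identity, valid for all $v\in L_S$. Its leading terms give $m(v)=m(\psi v)$. By (2), $\psi$ preserves spectra on each $L_j$. Extended by $\psi(I)=I$, it is a Hilbert–Schmidt isometry of the Hermitian matrices of order $n_j$ which permutes the rank-one projectors. By Wigner's theorem it is a unitary conjugation, possibly composed with transposition.

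So $\psi$ is the restriction to $L_S$ of an equivalence $\Gamma$. Put $A''=\Gamma^{-1}A'$. Equation (9) and homogeneity give
$$m(sA+v)=m(sA''+v)\qquad(s\in\mathbb R,\ v\in L_S).$$
The functions $f_v$, $v\in L_S$, determine $(x_j)_{j\in S}$. The assertion follows from the Cramér–Wold theorem. ∎

### 4.2. Proof of Theorem 10

Finitely many moments suffice to compare shadows, so the set of operators that have an inequivalent partner with the same shadow is semialgebraic. Suppose that it lies in no proper algebraic subset. Then it has an interior point.

A semialgebraic family of nonempty sets admits a semialgebraic selection, and a semialgebraic map is analytic on a dense open set [17]. Using Lemma 9, we obtain $O$ and $\Phi$ as in Sec. 4.1, with $\Phi(A)$ inequivalent to $A$ for every $A\in O$.

Such a map cannot respect every singleton. If it did, Lemma 12(b) with $S=\{1,\dots,r\}$ would give $f_A=f_{A''}$ on $X$, and hence $A=A''$. By Lemma 12(a), this proves the theorem in all formats other than $2\times n$.

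Let the format be $2\times n$ with $n\ge3$. Then $\Phi$ respects $\{1\}$. By Lemma 12(b), the matrices $A(1,x)$ and $A''(1,x)$ have the same shadow for almost every $x\in S^2$. By (2), $p_A=p_{A''}$ in $\mathcal R$. Making a new semialgebraic selection on a smaller ball, we may therefore assume that
$$p_{\Phi(A)}=p_A\qquad(A\in O).$$
The new map still preserves shadows, so it respects $\{1\}$. We show that it also respects $\{2\}$.

Let $\mathcal I$ and $\mathcal I'$ be the ideals associated with $A$ and $A'=\Phi(A)$, with subscripts denoting degrees. The identity
$$t\operatorname{adj}M=pI+A(z,x)\operatorname{adj}M$$
shows that $\mathcal I_n$ is spanned by $p_A$ and the derivatives $\partial_wp_A$. By the chain rule, $\partial_wp_A=\partial_{d\Phi_A(w)}p_{A'}$. Hence $\mathcal I_n\subset\mathcal I'_n$, and Lemma 8(b) gives $\mathcal I_{n-1}\subset\mathcal I'_{n-1}$.

The space $z\mathcal I_{n-1}$ consists exactly of the derivatives of $p_A$ in the directions $I\otimes P$. So for each $u\in L_2$ there is a matrix $P$ with
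$$\partial_{d\Phi_A(u)}p_{A'}=\partial_{I\otimes P}\,p_{A'}.$$
Applying Lemma 8(a) and taking Hermitian parts, we get $d\Phi_A(u)\in\mathbb RI+L_2+\mathfrak gA'$. The scalar term vanishes because $\Phi$ preserves $m_1$. Thus $\Phi$ respects both singletons, a contradiction. ∎

## 5. Product shadow of $4\times4$ matrices

For two qubits, in terms of Bloch vectors $x,y\in S^2$,
$$f_A=c+a\cdot x+b\cdot y+x^TTy .$$
Equivalences act by $O(3)\times O(3)$ and by exchanging $x$ and $y$. We may therefore take $T=\operatorname{diag}(\tau_1,\tau_2,\tau_3)$ with $0\le\tau_1\le\tau_2\le\tau_3$. Put $\theta_i=\tau_i^2$ and
$$\alpha(\lambda)=1+\sum_i\frac{a_i^2}{\lambda-\theta_i},\qquad \beta(\lambda)=1+\sum_i\frac{b_i^2}{\lambda-\theta_i},\qquad \gamma(\lambda)=c+\sum_i\frac{a_ib_i\tau_i}{\lambda-\theta_i},$$
$$\chi_t(\lambda)=\Big[\lambda\,\alpha(\lambda)\beta(\lambda)-\big(\gamma(\lambda)-t\big)^2\Big]\prod_i(\lambda-\theta_i).\tag{11}$$

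**Proposition 13.** The function $\chi_t$ is a monic quartic polynomial in $\lambda$. For large real $t$, with $\lambda_0$ its largest root,
$$\varphi(t):=\int\frac{d\mu}{(t-f_A)^2}=\frac12\int_{\lambda_0}^\infty\frac{d\lambda}{\sqrt{\chi_t(\lambda)}}.\tag{12}$$

*Proof.* We use the Lorentz form of two-qubit operators, as in [18]. Put
$$J=\operatorname{diag}(1,-1,-1,-1),\qquad R=\begin{pmatrix}c-t&b^T\\a&T\end{pmatrix},\qquad \hat x=(1,x),\quad \hat y=(1,y).$$
Then $f_A-t=\hat x^TR\hat y$. For $\lambda=s^2$,
$$\det(\lambda-JRJR^T)=\det\begin{pmatrix}sJ&R\\R^T&sJ\end{pmatrix}.$$
Taking the Schur complement of the three spatial blocks $\left(\begin{smallmatrix}-s&\tau_i\\\tau_i&-s\end{smallmatrix}\right)$ shows that this determinant equals $\chi_t(\lambda)$.

For $|u_0|>|u|$ we have $\int_{S^2}(u_0+u\cdot y)^{-2}dy=(u_0^2-|u|^2)^{-1}$. Therefore
$$\varphi(t)=\int_{S^2}\frac{dx}{\hat x^TRJR^T\hat x}.$$
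The integrand is homogeneous of degree $-2$ on the light cone, so the integral is Lorentz invariant.

For large $t$, the $J$-self-adjoint matrix $JRJR^T$ has a timelike eigenvector with eigenvalue $\lambda_0\sim t^2$. The form $J$ is definite on its orthogonal complement, so a Lorentz transformation diagonalizes the matrix. If $\lambda_1,\lambda_2,\lambda_3$ are the other eigenvalues, then
$$\varphi(t)=\mathbb E\,W^{-1},\qquad W=\sum_{i=1}^3(\lambda_0-\lambda_i)x_i^2 .$$

The distribution of $W$ is a real shadow of order three. By (1) with parameters $\frac12$, continued analytically to $s>0$,
$$\mathbb E(s+W)^{-3/2}=\prod_{i=1}^3(s+\lambda_0-\lambda_i)^{-1/2}.$$
Inserting this into $W^{-1}=\frac12\int_0^\infty s^{-1/2}(s+W)^{-3/2}ds$ gives (12). ∎

The function $\varphi$ determines all moments. Formulas (11) and (12) reveal two further symmetries: the variable $\lambda$ may be translated, and the product $\lambda\alpha\beta$ may be factored differently.

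Assume that $0<\theta_1<\theta_2<\theta_3$ and that all $a_ib_i\neq0$. The zeros $\alpha_i$ of $\alpha$ and $\beta_i$ of $\beta$ interlace with the poles:
$$\{0,\alpha_1,\beta_1\}<\theta_1<\{\alpha_2,\beta_2\}<\theta_2<\{\alpha_3,\beta_3\}<\theta_3.\tag{13}$$
Permute the numbers within each of the three groups, obtaining $(\kappa,\alpha_1',\beta_1')$, $(\alpha_2',\beta_2')$ and $(\alpha_3',\beta_3')$. Define $\theta_i'=\theta_i-\kappa>0$ and
$$\alpha'(\lambda-\kappa)=\prod_i\frac{\lambda-\alpha_i'}{\lambda-\theta_i},\qquad \beta'(\lambda-\kappa)=\prod_i\frac{\lambda-\beta_i'}{\lambda-\theta_i}.$$

By interlacing, the residues of $\alpha'$ and $\beta'$ are positive. Call them $a_i'^2$ and $b_i'^2$. Comparing the double poles in
$$(\lambda-\kappa)\,\alpha'(\lambda-\kappa)\,\beta'(\lambda-\kappa)=\lambda\,\alpha(\lambda)\beta(\lambda)$$
gives $\theta_i'a_i'^2b_i'^2=\theta_ia_i^2b_i^2$. Put $\tau_i'=\sqrt{\theta_i'}$ and $c'=c$, and choose signs so that $a_i'b_i'\tau_i'=a_ib_i\tau_i$.

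These data define a Hermitian operator $A'$, unique up to equivalence, which we call a *rearrangement* of $A$. By construction $\chi_t'(\lambda-\kappa)=\chi_t(\lambda)$, so $A'$ and $A$ have the same product shadow.

**Theorem 14.** For generic $A$ of format $2\times2$, the Hermitian operators with product shadow $\mathcal P_A^\otimes$ form exactly twelve equivalence classes. They are represented by the rearrangements of $A$.

*Proof.* The $\theta_i$, $\alpha_i$ and $\beta_i$ are the eigenvalues of $TT^T$, $TT^T-aa^T$ and $T^TT-bb^T$. They are invariants of equivalence, up to exchanging $\alpha$ and $\beta$. Generically the seven grouped numbers in (13) are distinct. The $3!\cdot2\cdot2$ rearrangements then form twelve classes.

For the converse we study the discriminant $\Delta(t)$ of $\chi_t$, which has degree at most twelve. We claim that it generically has twelve simple zeros.

For $n=2$ the scheme in Lemma 8(c) is cut out by two quadrics and by the minors of a $2\times3$ matrix of linear forms. It therefore gives $2\cdot2\cdot3=12$ critical points of $f_A$. The differential of a critical value with respect to $A$ is evaluation at the critical point. These differentials are distinct, so the twelve values are generically distinct.

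At a critical point with value $t$, the vector $R\hat y$ is a multiple of $J\hat x$, and $R^T\hat x$ is a multiple of $J\hat y$. So $\hat x$ is a $J$-null eigenvector of the $J$-self-adjoint matrix $JRJR^T$. The corresponding eigenvalue is multiple, and $\Delta(t)=0$. This proves the claim.

For $\Delta(t)\ne0$ consider the elliptic curve $E_t:\ \zeta^2=\chi_t(\lambda)$. Let $\Lambda_t$ be the period lattice of $d\lambda/\zeta$, and let $\infty_\pm$ be the points at which $\zeta\sim\pm\lambda^2$. By (12),
$$4\varphi(t)=\int_{\infty_-}^{\infty_+}\frac{d\lambda}{\zeta}.\tag{14}$$
Hence $4\varphi$ continues analytically along every path that avoids the zeros of $\Delta$. The differences of its branches generate a subgroup of $\Lambda_t$ which is invariant under monodromy.

The Weierstrass coefficients of $E_t$ have degrees at most four and six in $t$. They define an elliptic fibration over $\mathbb{CP}^1$ whose only singular fibres are twelve curves with one node each. By Moishezon's theorem [19], the monodromy group of such a fibration is $SL_2(\mathbb Z)$. The subgroup above is therefore $k\Lambda_t$ for an integer $k\ge0$.

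If $k=0$, then $\varphi$ is single-valued. Its growth at the zeros of $\Delta$ is at most logarithmic, so it is entire. This contradicts $\varphi\sim t^{-2}$, and so $k\ge1$. Moreover, $k$ is locally constant on the set of complex data $(a,b,c,T)$ for which $\Delta$ has twelve simple zeros. That set is connected, so $k$ is constant on it.

Now let $A'$ have the same shadow as a generic $A$. By Lemma 9 we may assume that $A'$ has all the generic properties used above. The two operators have the same function $\varphi$, so $k\Lambda_t=k\Lambda_t'$, and the lattices coincide.

There is thus an isomorphism $E_t\to E_t'$ preserving the differential and the point $\infty_-$. By (14) it preserves $\infty_+$ as well. Hence $\lambda'$ is an affine function of $\lambda$. Comparing the residues of $\lambda\,d\lambda/\zeta$ at $\infty_+$ gives $\lambda'=\lambda-\kappa(t)$, and consequently
$$\chi_t'(\lambda-\kappa(t))=\chi_t(\lambda).$$

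The coefficient of $\lambda^3$ in $\chi_t$ is $-(t-c)^2$ plus a constant, and $c=m_1(A)=c'$. So $\kappa$ is constant. Comparing powers of $t$ in (11) shows that $\prod_i(\lambda-\theta_i)$, $\gamma$ and $\lambda\alpha\beta$ agree for the two operators after translation by $\kappa$. By (13), $A'$ is equivalent to a rearrangement of $A$. ∎

### 5.1. Examples

The Werner state $\rho_q=\frac14\big(I-q\sum_i\sigma_i\otimes\sigma_i\big)$ is entangled and has full rank for $\frac13<q<1$.

**Corollary 15.** Let $\frac13<q<1$. Every two-qubit state sufficiently close to $\rho_q$ is entangled and has the same product shadow as some separable state.

*Proof.* The entangled states form an open set. As a generic state approaches $\rho_q$, all $\theta_i$, $\alpha_i$ and $\beta_i$ tend to $q^2/16$. Consider the rearrangement that exchanges $0$ and $\alpha_1$ and fixes the other five numbers. It has $c'=\frac14$ and
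$$\theta_i'\to0,\qquad |b'|^2=\sum_i(\theta_i-\beta_i)\to0,\qquad |a'|^2=\sum_i\theta_i-\alpha_2-\alpha_3\to\frac{q^2}{16}.$$

So it approaches the compact set of states $\frac14(I+q\,e\cdot\sigma)\otimes I$ with $|e|=1$. These states and their partial transposes are positive definite. By the Peres–Horodecki criterion [20], the rearrangement is a separable state once the original state is close enough to $\rho_q$.

The non-generic states in this neighbourhood are covered by taking limits, since the separable states form a compact set and the moments are continuous. ∎

Genericity cannot be omitted from Theorem 10 in any bipartite format. Let $|\phi\rangle$ be an entangled pure state with reduced state $\rho_2$ on the second factor. For fixed $x_2$, the operators $|\phi\rangle\langle\phi|$ and $|0\rangle\langle0|\otimes\rho_2$ compress to matrices of rank at most one with the same trace $\langle x_2|\rho_2|x_2\rangle$. They therefore have the same product shadow.

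## 6. Concluding remarks

For every composite system except two qubits, the product shadow is a complete invariant of a generic Hermitian operator, up to the symmetries of the set of product states. Entangled states that share a shadow with a separable state exist in all bipartite formats. They form a null set in every format but $2\times2$, where they contain an open set.

The proof gives no bound on the number of moments required, no stability estimate and no reconstruction algorithm. It also does not describe the exceptional operators. Nor does it cover the maximally entangled shadow of [3, 4]: for two factors of equal dimension, local observables are constant on maximally entangled states, so the method based on Lemma 3 is not available.

## Appendix. Proofs

*Proof of Lemma 4.* Property (c) implies (a) and (b). We prove (c) for $r\ge3$ and for $r=2$ with $n_1\ge3$, and then (a) and (b) for the format $2\times n$.

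In each $L_j$ choose an orthonormal basis that begins with the normalized spin matrices $e_1,e_2,e_3$ of the irreducible representation of $SU(2)$. Only scalars commute with both $e_1$ and $e_2$. We also use the fact that a linear map depending polynomially on $A$ is generically injective if it is injective for one $A$.

**Case $r\ge3$.** Project onto $L_1\otimes\dots\otimes L_r$. This annihilates $\hat L$ and $u^2$. Denote basis tensors by words in the letters $1,2,3,\dots$, and put $T=e_1^{\otimes r}+e_2^{\otimes r}$.

Let $S_j$ act as the identity on factor $j$, and on the other factors as the sum of two words. The first word consists of $3$'s. The second has $1$ in position $j+1$, $2$ in position $j+2$ (cyclically), and $3$ elsewhere.

Take $A=T+\epsilon^{-1}\sum_j S_j$ and write $h=cI+\epsilon\sum_j h_j$ with $h_j\in L_j$. As $\epsilon\to0$, the projection of $h\circ A+\xi A$ tends to
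$$cT+\xi T+\sum_jh_jS_j .$$
It suffices to show that this is an injective function of $(c,\xi,(h_j))$. Suppose that it vanishes.

Every word in $cT+\xi T$ has at least $r-1$ letters $1$ or at least $r-1$ letters $2$. The words with exactly one letter different from $3$ therefore force $h_j\in\mathbb Re_3$. The words with one $1$, one $2$ and otherwise $3$'s then force $h_j=0$. In what remains, the word $1\cdots1$ gives $c=0$. The words differing from $1\cdots1$ or $2\cdots2$ in one position show that $\xi$ commutes with $e_1$ and $e_2$ on every factor. So $\xi=0$.

**Case $r=2$, $n_1\ge3$.** Let $P$ be a nonscalar complex matrix of order $n\ge3$ with $k$ distinct eigenvalues. Let $\omega\ge2n-2\ge4$ be the complex dimension of its similarity class. The matrices with the same Jordan pattern, taken modulo scalars, depend on $\pi=2(\omega+k-1)$ real parameters.

Let $\varrho$ be the minimum over $c\in\mathbb C$ of the rank of the map
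$$M_n(\mathbb C)\to M_n(\mathbb C)/\mathbb CI,\qquad W\mapsto(P+c)W+WP^*.$$
We claim that
$$7(\varrho-1)>2\pi.\tag{15}$$

Let $a_{\lambda,i}$ and $b_{\lambda,i}$ count the Jordan blocks of size at least $i$ with eigenvalue $\lambda$ in $P+c$ and in $-P^*$, respectively. Then
$$\sum a_{\lambda,i}^2=\sum b_{\lambda,i}^2=n^2-\omega .$$
In particular $\omega\ge n(n-g)\ge n(k-1)$, where $g$ is the largest geometric multiplicity of an eigenvalue.

Before passing to the quotient by $I$, the kernel of the map has dimension $\sum a_{\lambda,i}b_{\lambda,i}$. By the Cauchy–Schwarz inequality its rank is at least $\omega$, with equality only if $P+c$ is similar to $-P^*$.

If $\varrho\ge\omega$, then (15) follows from $3\omega>7+4(k-1)$. This holds because $\omega\ge4$ and $k-1\le\lfloor\omega/3\rfloor$.

Otherwise $\varrho=\omega-1$, and for some $c$ the two matrices are similar and $I$ lies in the image. Comparing traces shows that $c$ is real. For $P'=P+c/2$, the solvability of $P'W+WP'^*=I$ excludes purely imaginary eigenvalues of $P'$, as one sees by pairing with a left eigenvector. So the eigenvalues of $P'$ come in pairs $\lambda\ne-\bar\lambda$ with equal Jordan structure.

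Hence $n\ge4$ and $g\le n/2$, so $\omega\ge8$ and $k-1\le\omega/4$. This gives $3\omega>14+4(k-1)$, which is (15) in this case.

Now write $h\circ A+\xi A=PA+AP^*$ with $P=P_1\otimes I+I\otimes P_2$. Suppose that it lies in $\hat L+\mathbb R\,u_1\otimes u_2$ and that $(h,\xi)\neq0$. If both $P_j$ are scalar, the component of $A$ in $L_1\otimes L_2$ has rank at most one, which is not generic.

Otherwise fix the two Jordan patterns, and let $\pi_1,\pi_2$ be their parameter counts, with $\pi_j=0$ for a scalar. Relabel the factors so that $\pi_1\ge\pi_2$. Up to real scaling, $(h,\xi)$ depends on at most $2\pi_1$ parameters. Choose a plane $E$ of Hermitian matrices containing $I$ and $u_2$. It depends on $l=n_2^2-2\ge7$ parameters.

For fixed $(h,\xi,E)$, the operator $PA+AP^*$ vanishes modulo $I$ in the first factor and modulo $E$ in the second. This is a linear condition on $A$. To bound its rank, complexify, restrict the second factor to a complement of $E$, and triangularize the compression of $W\mapsto P_2W+WP_2^*$ to that complement. The condition becomes block triangular, with $l$ diagonal blocks, each of rank at least $\varrho(P_1)$.

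By (15), $l\varrho(P_1)>l+2\pi_1$. There are finitely many Jordan patterns, so the operators violating (c) form a semialgebraic set of positive codimension.

**Case of the format $2\times n$.** Let $T=e_1\otimes e_1+2e_2\otimes e_2$. Its two nonzero singular values differ, so a connected group fixing $T$ fixes $e_1$ and $e_2$ on both factors. Hence $\xi T=0$ implies $\xi=0$. Since $\xi T\in L_1\otimes L_2$, property (a) holds for $A=T$.

For (b), let $e$ denote $e_3$ on the factor other than $j$, and take $A=e+\epsilon T$. We show that the map $(u,\xi)\mapsto u\circ A+\xi A$, taken modulo $\mathbb RI+L_j$, is injective for small $\epsilon\ne0$.

If it were not, there would be solutions with $|u|+|\xi|=1$ along a sequence $\epsilon\to0$. They satisfy $u=O(\epsilon)$ and $\xi e=O(\epsilon)$. Divide the component in $L_1\otimes L_2$ by $\epsilon$ and pass to a convergent subsequence. In the limit,
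$$\tilde u\,e+\xi T=0,\qquad \tilde u\in L_j,\quad |\xi|=1,\quad \xi e=0.$$
The last equation makes $\xi T$ orthogonal to $L_j\,e$. Hence $\xi T=0$ and $\xi=0$, a contradiction. ∎
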